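# How Much Must a Reliable Classifier Reject?

Claude

*Autonomous unpublished manuscript*

## Minimax Rates for Selective Classification under Label Noise

**Abstract.** A pointwise-competitive classifier may abstain, but with probability $1-\delta$ all its other predictions must agree with the best classifier in the class. Without noise, the optimal rejection rate from $m$ examples is of order $s/m$, where $s$ is the star number. With noise, known bounds also grow with the VC dimension $d$. We determine the minimax rate under Massart and Tsybakov noise for every class, within a factor $O(\log^2 s)$ independent of the sample size, confidence and noise parameters. At Massart margin $h_0$, the rate is $s\log(1/\delta)/(mh_0^2)$. At Tsybakov exponent $\kappa$, it is this quantity raised to the power $\kappa/(\kappa+2)$. Up to logarithms, both improve the known bounds by a factor of at least $d$, and one learner attains them without knowing the noise parameters. If the Bayes classifier may lie outside the class, the factor $d$ can be necessary.

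## 1 Introduction

How often must a classifier abstain if none of its answers may be wrong? With noisy labels, we call an answer wrong when it contradicts the best classifier in the class. We require, with high probability over the sample, that this happens at no point of the domain. This guarantee is called pointwise competitiveness (Wiener and El-Yaniv, 2015).

The standard method keeps all hypotheses whose training error is close to the minimum and abstains wherever they disagree. Its published versions allow a slack of at least $d$ training errors.

To see the cost, take all labelings of $s$ points, so that $d=s$, and fix the noise level. Every point observed fewer than $s$ times is rejected, and these points can have total mass of order $s^2/m$. Separate tests would settle each point after $O(\log s)$ observations.

Separate tests are unavailable in general, because a point may never be observed and its label must be inferred from others. We show that almost the same rate is nevertheless attainable in every class. There are three main results.

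1. **Noise can be exchanged for erasures.** Given noisy labels with margin $h_0$, a decoder can erase about $s/h_0^2$ of them, up to logarithms, and recover all the others (Theorem 1).
2. **The star number determines the rate.** Upper and lower bounds match within $O(\log^2s)$ for every class (Theorem 2). An adaptive version needs no noise parameters and also covers classes of infinite star number (Theorem 3).
3. **Two costs cannot be removed.** Some classes need one factor $\log s$ (Proposition 1). Protection against misspecification can force a rate of $sd/m$, even on noise-free data (Proposition 2).

Section 2 defines the problem. Section 3 bounds the complexity of unions of disagreement sets, and Section 4 uses that bound to construct the decoder. Section 5 derives the rejection rates and their lower bounds.

## 2 Setting

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$. A *well-specified distribution* consists of a marginal $P$, a target $f\in\mathcal H$ and a margin function $\gamma:\mathcal X\to[0,1]$. Examples satisfy
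$$X\sim P,\qquad Y\in\{-1,1\},\qquad \mathbb E[Y\mid X=x]=\gamma(x)f(x).$$

A possibly randomized learner maps $m$ independent examples to $\hat f:\mathcal X\to\{-1,0,1\}$, where $0$ means rejection. The output is *sound* if $\hat f(x)\in\{0,f(x)\}$ for every $x$. A learner is *$\delta$-reliable* on a family of distributions if, under each of them, its output is sound with probability at least $1-\delta$.

**Noise models.** For $h_0\in(0,1/2]$ and $\kappa\in(0,\infty)$, the family $\mathcal N(h_0,\kappa)$ consists of the well-specified distributions satisfying the condition of Tsybakov (2004),
$$P(\gamma<h)\le(h/h_0)^\kappa\qquad(0<h\le h_0).$$
The case $\kappa=\infty$ denotes Massart noise: $\gamma\ge h_0$ almost surely. Exponents are then interpreted by their limits. The minimax rejection rate is
$$\operatorname{Rej}^*=\inf_{\text{learner}}\ \sup_{\mathcal N(h_0,\kappa)}\mathbb E\,P(\hat f=0),$$
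where the infimum is over learners that are $\delta$-reliable on $\mathcal N(h_0,\kappa)$.

**Stars.** A finite set $T$ is a *star centered at $f$* if, for every $x\in T$, some $g\in\mathcal H$ differs from $f$ at $x$ and nowhere else in $T$. The *star number* $s$ is the supremum of $|T|$ over all stars and all centers in $\mathcal H$ (Hanneke and Yang, 2015). Shattered sets are stars, so $d\le s$.

**Conventions.** Throughout, $0<\delta\le1/8$ and logarithms are natural. The symbols $c,C$ denote positive universal constants that may change between occurrences. We make the usual assumption that the sets and suprema considered are measurable. This is automatic for countable $\mathcal X$.

## 3 Certificates for unions of disagreement sets

Fix $\mathcal G\subseteq\{-1,1\}^n$ and $f\in\mathcal G$. Put $D_g=\{i:g_i\ne f_i\}$, and let $\mathcal U_f$ contain all unions of these sets, including the empty set. Let $s_f$ be the size of the largest star of $\mathcal G$ centered at $f$, or $1$ if that size is zero. Deleting coordinates cannot increase $s_f$.

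We use two classical results.

* **Skew set pairs** (Frankl, 1982). Suppose $|A_j|\le t$, $|B_j|\le r$ and $A_j\cap B_j=\varnothing$ for $1\le j\le M$, while $A_i\cap B_j\ne\varnothing$ for $i<j$. Then $M\le\binom{r+t}{r}$.
* **Dudley's bound** (van der Vaart and Wellner, 1996, Section 2.2). If a process $(Z_a)$ on a finite metric space has sub-Gaussian increments and packing numbers $M(\epsilon)$, then
$$\Big\|\max_{a,b}|Z_a-Z_b|\Big\|_4\le C\int_0^{\rm diam}\sqrt{\log(1+M(\epsilon))}\,d\epsilon.$$

**Lemma 1 (Complexity of unions).**

(a) *A union of sets $D_g$, each of size at most $t$, has size at most $s_ft$.*

(b) *For each integer $t\ge0$, at most $\binom{s_f+t}{s_f}$ members of $\mathcal U_f$ have size at most $t$.*

(c) *If $\xi_1,\ldots,\xi_n\in[-2,2]$ are independent and centered, then for every $\lambda>0$,*
$$\mathbb E\max_{U\in\mathcal U_f}\Big(\sum_{i\in U}\xi_i-\lambda|U|\Big)\le\frac{Cs_f}{\lambda}.\tag{1}$$

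*Proof.* (a) Take a minimal subfamily with the same union. Each member contains a point belonging to no other member. These points form a star, so the subfamily has at most $s_f$ members.

(b) For $U\in\mathcal U_f$, choose a minimal set $T_U\subseteq[n]\setminus U$ meeting every $D_g$ not contained in $U$. It is a certificate for $U$: agreement with $f$ on $T_U$ forces agreement everywhere outside $U$. By minimality, each $i\in T_U$ has some $D_g$ with $D_g\cap T_U=\{i\}$. Thus $|T_U|\le s_f$.

List the unions of size at most $t$ in nonincreasing order of size. If $U$ precedes $V$, then $U\not\subseteq V$, so $U$ meets $T_V$. The skew set-pair bound applies.

(c) Fix $t>0$ and $\epsilon\in(0,1]$. Suppose $M\ge2$ unions have size at most $t$ and pairwise symmetric differences of size at least $\epsilon t$. Retain each coordinate independently with probability
$$a=\min\{1,3\log M/(\epsilon t)\}.$$
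With probability at least $3/4$, the $M$ traces are distinct. Two applications of Markov's inequality show that, with probability at least $1/2$, at least half the traces have size at most $4at$. Applying (b) to an outcome with both properties gives
$$\frac M2\le\left[e\left(1+\frac{12\log M}{\epsilon s_f}\right)\right]^{s_f}.$$
Hence $\log M\le Cs_f\log(e/\epsilon)$.

Let $Z_t=\max_{U\in\mathcal U_f,\,|U|\le t}\sum_{i\in U}\xi_i\ge0$. The sums have sub-Gaussian increments in the metric $|U\triangle V|^{1/2}$. Dudley's bound therefore gives $\|Z_t\|_4\le C\sqrt{s_ft}$.

With $t_j=2^js_f/\lambda^2$, the maximum in (1) is at most
$$Z_{t_0}+\sum_{j\ge1}(Z_{t_j}-\lambda t_j/2)_+.$$
Since $(z-v)_+\le z^4/v^3$ for $z\ge0$ and $v>0$, the expectation is at most $C(s_f/\lambda)\sum_{j\ge0}2^{-j}$. ∎

## 4 Turning label noise into erasures

Continue with the finite class $\mathcal G$. We observe independent signs $Y_i$ with $\mathbb EY_i=\gamma_if_i$, where $f\in\mathcal G$ and $\gamma\in[0,1]^n$ are unknown. A decoder returns $z\in\{-1,0,1\}^n$. Its erased and wrong coordinates are
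$$R=\{i:z_i=0\},\qquad W=\{i:z_i=-f_i\}.$$
Write $\Gamma(A)=\sum_{i\in A}\gamma_i$ and $n_h=|\{i:\gamma_i<h\}|$. Every set $A$ satisfies
$$|A|\le n_h+\Gamma(A)/h.\tag{2}$$

The next theorem charges an error $k$ times as much as an erasure, at a price of only $\log^2k$.

**Theorem 1 (Erasure decoding).** *There is a universal constant $C_0$ with the following property. For every $\mathcal G$ and every $k=2^\ell$ with integer $\ell\ge1$, one randomized decoder satisfies*
$$\mathbb E\Big[\Gamma(R)+k\,\Gamma(W)+\frac kn|W|\Big]\le C_0\Big(hn_h+\frac{s_f\ell^2}{h}\Big)\tag{3}$$
*for all $f\in\mathcal G$, $\gamma\in[0,1]^n$ and $h\in(0,1]$.*

The proof draws several hypotheses from a posterior distribution and takes the union of their errors. Corrupting the label of an uncertain coordinate makes that coordinate more likely to enter the union. Many uncertain coordinates would thus make the union correlate with the noise more strongly than (1) permits.

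*Proof.*

*Reduction to a prior.* Randomized decoders are mixtures of finitely many deterministic maps, so they form a compact simplex. For each triple $\theta=(f,\gamma,h)$, inequality (3) is a closed linear constraint on that simplex. By compactness, it suffices to satisfy any finite collection of these constraints. By the finite minimax theorem, it then suffices to satisfy (3) on average under each finitely supported prior on $\theta$. Fix such a prior.

*The decoder for this prior.* First replace each label, independently with probability $1/2$, by a fair sign. From now on, $Y$ denotes the modified labels. Their margins are $\beta_i=\gamma_i/2\le1/2$.

Fix $i$, and let $Y_{-i}$ denote the other labels. For $\sigma\in\{-1,1\}$, define
$$q_\sigma=\Pr(f_i=\sigma\mid Y_{-i}),\qquad b_\sigma=\mathbb E[\beta_i\mid Y_{-i},f_i=\sigma],$$
with $b_\sigma=0$ when $q_\sigma=0$. Call the more probable sign the *majority label*, breaking ties in a fixed way. Put
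$$q=\min(q_+,q_-),\qquad w_i=(b_++b_-)\min(1,kq),\qquad S=\sum_i\mathbb Ew_i.$$

Erase coordinate $i$ if $q>1/k$, and otherwise output the majority label. Given $Y_{-i}$, the coordinate's expected loss is at most $2(b_++b_-)$ in the first case. In the second it is at most $kq\,(2b_++2b_-+1/n)$. In each case this is at most $2w_i+1/n$. Hence
$$\text{the prior average of the left side of (3) is at most }2S+1.\tag{4}$$

*A random union.* Choose $J$ uniformly from $\{0,\ldots,\ell\}$. Draw $2^J$ hypotheses from the posterior of $f$ given $Y$, conditionally independently of one another and of $\theta$. Let $U\in\mathcal U_f$ be the union of their disagreement sets with the actual target $f$. Put $\xi_i=\beta_i-Y_if_i$. Given $\theta$, these variables are independent, centered and bounded by $2$ in absolute value. We claim that
$$\mathbb E\,\Gamma(U)\le6S,\qquad S\le56(\ell+1)\,\mathbb E\sum_{i\in U}\xi_i.\tag{5}$$

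Again fix $i$ and condition on $Y_{-i}$. If $q=0$, then $w_i=0$ and $i\notin U$ almost surely, so assume $q>0$. Let $p$ be the posterior probability, given all of $Y$, of the label opposite to the actual $f_i$. Put $L=\log((1-p)/p)$. Then
$$\Pr(i\in U\mid\theta,Y)=\frac{\psi(L)}{\ell+1},\qquad \psi(L)=\sum_{j=0}^{\ell}\big[1-(1-p)^{2^j}\big].$$
Differentiating with $p=(1+e^L)^{-1}$ gives
$$-\psi'(L)=\sum_{j=0}^{\ell}2^jp(1-p)^{2^j}\ge0.\tag{6}$$

By Bayes' rule, the posterior probability of $\sigma$ is proportional to $q_\sigma(1+\sigma Y_ib_\sigma)$. Reading $Y_i$ therefore changes the odds by a factor between $1/3$ and $3$. Let $L^+$ and $L^-$ be the values of $L$ when $Y_i=f_i$ and $Y_i=-f_i$, respectively. Then
$$L^+-L^-=\log\frac{1+b_+}{1-b_+}+\log\frac{1+b_-}{1-b_-}\ge2(b_++b_-).\tag{7}$$
If $f_i$ is the majority label, every $L\in[L^-,L^+]$ corresponds to
$$q/3\le p\le\min(3q,3/4).\tag{8}$$

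*The weight of the union.* When $f_i$ is the majority label, (8) gives $\Pr(i\in U\mid\theta,Y)\le\min(1,3kq)$. The other case has conditional probability $q\le\min(1,kq)$. Writing $\sigma$ for the majority label, we obtain
$$\mathbb E[\gamma_i\mathbf1\{i\in U\}\mid Y_{-i}]\le2b_\sigma\min(1,3kq)+2qb_{-\sigma}\le6w_i.$$
This proves the first inequality in (5).

*Its correlation with the noise.* Averaging over the two values of $Y_i$ gives
$$\mathbb E[\xi_i\mathbf1\{i\in U\}\mid\theta,Y_{-i}]=\frac{1-\beta_i^2}{2}\cdot\frac{\psi(L^-)-\psi(L^+)}{\ell+1}.\tag{9}$$
By (6) and (7), this is always nonnegative.

Suppose $f_i$ is the majority label. For $p$ as in (8), take the largest $j\le\ell$ with $2^jp\le1$. Then
$$2^jp\ge\min(1/2,kp)\ge\frac{\min(1,kq)}3,\qquad (1-p)^{2^j}\ge(1-p)^{1/p}\ge4^{-4/3}>\frac17.$$
Thus $-\psi'\ge\min(1,kq)/21$ on $[L^-,L^+]$. Using (7) and $(1-\beta_i^2)/2\ge3/8$, we find that (9) is at least $w_i/(28(\ell+1))$. Given $Y_{-i}$, this case has probability at least $1/2$. Summing over $i$ proves the second inequality in (5).

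*Combining the estimates.* Apply Lemma 1(c) conditionally on $\theta$, with $\lambda=h/(672(\ell+1))$. By (5) and (2),
$$S\le\frac1{12}\mathbb E[h|U|]+C\ell^2\,\mathbb E\frac{s_f}{h}\le\frac S2+\frac1{12}\mathbb E[hn_h]+C\ell^2\,\mathbb E\frac{s_f}{h}.$$
Rearrange and substitute into (4). The additive $1$ is absorbed because $s_f\ell^2/h\ge1$. ∎

## 5 How the star number determines rejection

### 5.1 From the sample to the domain

Given a sample, apply Theorem 1 with $n=m$ and
$$\mathcal G=\{(g(X_1),\ldots,g(X_m)):g\in\mathcal H\}.$$
Conditionally on the inputs, its assumptions hold with $\gamma_i=\gamma(X_i)$. The quantity $s_f$ is now random. It is the size of the largest star centered at $f$ among the sampled points, taken to be at least $1$.

To extend the decoded labels, choose $t\ge0$ and define
$$e(g)=|\{i:z_i=-g(X_i)\}|,\qquad V=\Big\{g\in\mathcal H:e(g)\le\min_{g'\in\mathcal H}e(g')+t\Big\}.$$
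The set $V$ is nonempty. Let $\hat f(x)$ be the common prediction of its members when they agree, and $0$ otherwise.

**Lemma 2 (Extension).** *If $|W|\le t$, then $\hat f$ is sound. Moreover,*
$$m\,\mathbb E\,P(\hat f\ne f)\le3\,\mathbb E\big[|R|+s_f(2|W|+t)\big]+C\,\mathbb Es_f.\tag{10}$$

The event $\hat f(x)\ne f(x)$ includes both rejection and a wrong answer.

*Proof.* Since $e(f)=|W|$, the condition $|W|\le t$ puts $f$ in $V$. This proves soundness.

In all cases, $\{\hat f\ne f\}\subseteq D$, where $D=\bigcup_{g\in V}\{g\ne f\}$. Each $g\in V$ differs from $f$ on at most $e(g)+e(f)\le2|W|+t$ unerased coordinates. Let $N(D)$ count the indices with $X_i\in D$. Lemma 1(a), applied to the unerased coordinates, gives
$$N(D)\le|R|+s_f(2|W|+t).$$

It remains to show that $\mathbb E\sup_D[mP(D)-3N(D)]\le C\,\mathbb Es_f$, where $D$ now ranges over all unions of disagreement sets. By Jensen's inequality, we may replace $mP(D)$ by the count $N'(D)$ in an independent sample. Write
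$$N'-3N=2(N'-N)-(N'+N).$$
Exchange corresponding sample points at random and split the supremum between the two samples. The expectation is at most
$$2\,\mathbb E\sup_D\sum_{i=1}^m(2\epsilon_i-1)\mathbf1\{X_i\in D\},$$
where the $\epsilon_i$ are independent fair signs. Lemma 1(c) with $\lambda=1$ finishes the proof. ∎

### 5.2 The minimax rate

Put
$$\Phi(v)=\min\Big\{1,\Big(\frac{v}{mh_0^2}\Big)^{\kappa/(\kappa+2)}\Big\}.$$

**Theorem 2 (Minimax rejection).** *For every class with $2\le s<\infty$, and all $m,\delta,h_0,\kappa$ as in Section 2,*
$$c\,\Phi\Big(s\log\frac1\delta\Big)\ \le\ \operatorname{Rej}^*\ \le\ C\,\Phi\Big(s\cdot\min\Big\{\log^2\frac s\delta,\ \log^2s\,\log\frac1\delta\Big\}\Big).$$
*If $s=\infty$, then $\operatorname{Rej}^*\ge1/4$ for every $m$.*

For every fixed class, the dependence on $m$, $\delta$ and $h_0$ is therefore exact up to constants.

*Proof.*

*First upper bound.* Let $\kappa'=\min(1,\kappa)$, and set
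$$\ell=\Big\lceil\frac2{\kappa'}\log_2\frac s\delta\Big\rceil,\qquad k=2^\ell,\qquad u=\frac{s\ell^2}{mh_0^2}.$$
If $u\ge1$, reject everywhere. Otherwise put $h=h_0u^{1/(\kappa+2)}$ and $\rho=u^{\kappa/(\kappa+2)}$. Then $\mathbb En_h\le m\rho$ and $s\ell^2/h=hm\rho$. Theorem 1 gives
$$\mathbb E[\Gamma(R)+k\Gamma(W)]\le2C_0hm\rho.$$

Write $C_1=2C_0+1$. Apply (2) to $R$ at threshold $h$, and to $W$ at threshold $h/\sqrt k$. This yields
$$\mathbb E|R|\le C_1m\rho,\qquad \mathbb E|W|\le m\rho\big(k^{-\kappa/2}+2C_0k^{-1/2}\big)\le C_1m\rho\,\frac\delta s.$$

Use Lemma 2 with $t=C_1m\rho/s$. Markov's inequality shows that the output is sound with probability at least $1-\delta$. Since $s/m\le\rho$, inequality (10) gives $\mathbb EP(\hat f\ne f)\le C\rho$. In either case, therefore,
$$\mathbb EP(\hat f\ne f)\le C\,\Phi(s\ell^2)\le C\,\Phi\big(s\log^2(s/\delta)\big).\tag{11}$$
The last constant is universal because $(\kappa')^{-2\kappa/(\kappa+2)}\le e^{1/e}$.

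*Second upper bound.* Let $B=\lceil2\log_2(1/\delta)\rceil$. The claim is trivial if $m<B$. Otherwise run the preceding learner, with failure probability $1/8$, independently on $B$ blocks of size $\lfloor m/B\rfloor$. At each point, output a sign if more than half the blocks output it, and reject otherwise.

An unsound result requires more than $B/2$ unsound blocks. This has probability at most $2^B8^{-B/2}\le\delta$. Wherever the combined output differs from $f$, at least half the block outputs differ from $f$. By (11), the expected mass of this set is at most $C\Phi(sB\log^2s)$.

*Lower bound.* Take a star $x_0,x_1,\ldots,x_r$ with center $f_0$. For $1\le j\le r$, let $f_j$ differ from $f_0$ on this star only at $x_j$. Set
$$\rho=\Phi\big(r\log(1/\delta)/12\big),\qquad h=h_0\rho^{1/\kappa}.$$
Give each of $x_1,\ldots,x_r$ mass $\rho/r$ and margin $h$. Give $x_0$ the remaining mass and margin $1$. With any target $f_j$, this distribution belongs to $\mathcal N(h_0,\kappa)$. Let $Q_j$ be the law of the sample. Since $h\le1/2$,
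$$\operatorname{KL}(Q_0\|Q_j)=\frac{m\rho}{r}\,h\log\frac{1+h}{1-h}\le\frac{3m\rho h^2}{r}\le\frac14\log\frac1\delta.$$

For a reliable learner, the event $\hat f(x_j)=f_0(x_j)$ has probability at most $\delta$ under $Q_j$. Let $a$ be its probability under $Q_0$. Data processing gives
$$a\log(1/\delta)-\log2\le\operatorname{KL}(Q_0\|Q_j),$$
so $a\le1/4+1/3$. The opposite answer has probability at most $\delta\le1/8$ under $Q_0$. Each $x_j$ is therefore rejected with probability at least $1/4$, and $\operatorname{Rej}^*\ge\rho/4$. Take $r=s-1$ when $s$ is finite, and let $r$ grow otherwise. ∎

**Rejection with high probability.** The voting learner also satisfies its rejection bound with probability at least $1-\delta$. Let $\rho_0$ be the bound (11) for one block, and call a block bad if $P(\hat f\ne f)>64\rho_0$ for its output. More than $B/4$ blocks are bad with probability at most $2^B64^{-B/4}\le\delta$. Otherwise, at every rejected point at least $B/4$ good blocks differ from $f$. The rejected mass is then at most $256\rho_0$.

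### 5.3 Unknown noise and infinite star number

Theorem 1 uses only stars that occur in the sample and are centered at the target. Define $\bar s_m=\mathbb Es_f$. This is at most $m$ for every class, and at most $\max(1,s)$.

**Theorem 3 (Adaptation).** *For every $\mathcal H$, $m$ and $\delta$, there is a learner that is $\delta$-reliable on all well-specified distributions and satisfies, on each of them,*
$$\mathbb EP(\hat f=0)\le C\inf_{0<h\le1}\Big\{P(\gamma<h)+\frac{\bar s_m\log^2(m/\delta)}{mh^2}\Big\}.$$

*Proof.* Choose $\ell=O(\log(m/\delta))$ such that $2^\ell/\ell^2\ge2C_0m^3/\delta$. Apply (3) with $h=1$, using $n_1\le m$ and $s_f\le m$. Its last loss term gives
$$\mathbb E|W|\le2C_0m^2\ell^2/2^\ell\le\delta/m.$$
The extension with $t=0$ is thus $\delta$-reliable, and $\mathbb E[s_f|W|]\le1$. For every $h\in(0,1]$, inequalities (2) and (3) give
$$\mathbb E|R|\le(C_0+1)mP(\gamma<h)+C_0\bar s_m\ell^2/h^2.$$
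Substitute these bounds into (10). ∎

Optimizing $h$ gives the rate $C\Phi(s\log^2(m/\delta))$ simultaneously on all the models $\mathcal N(h_0,\kappa)$. Reliability itself requires no positive margin.

**A nonparametric example.** Consider the monotone classifiers on a partially ordered set, a class whose VC dimension may be infinite. Two comparable points with the same target label cannot both belong to a star. Hence $\bar s_m$ is at most twice the expected size of the largest antichain in the sample.

### 5.4 Costs that cannot be removed

**Proposition 1 (One logarithm is necessary).** *For the class of all labelings of $s\ge5$ points, $\operatorname{Rej}^*\ge c\,\Phi(s\log s)$.*

*Proof.* Use the marginal and margins from the lower bound of Theorem 2, with $r=s-1$ and $\rho=\Phi(c_0r\log r)$ for a small constant $c_0$. Draw the target labels of $x_1,\ldots,x_r$ independently and uniformly. They remain independent given the sample.

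The posterior log-odds at $x_j$ are
$$\Lambda_j=\log\frac{1+h}{1-h}\sum_{i:X_i=x_j}Y_i.$$
Put $v=m\rho h^2/r\le c_0\log r$. Given the target, $\Lambda_j$ has mean at most $3v$ in absolute value and variance at most $9v$. Thus $\mathbb E|\Lambda_j|\le3v+3\sqrt v$.

Call $x_j$ uncertain if $|\Lambda_j|\le\frac12\log r$. For small $c_0$, the expected number of other points is at most $r/100$. Either answer at an uncertain point is wrong with posterior probability at least $1/(1+\sqrt r)$. Answering at more than $r/2$ uncertain points is therefore unsound with posterior probability at least $1/2$.

A reliable learner can do so with probability at most $2\delta\le1/4$. It consequently answers at no more than $r/100+r/2+r/8<2r/3$ of the $r$ points in expectation. Its expected rejection mass is at least $\rho/3$ for some target. ∎

Next we allow the Bayes classifier to lie outside $\mathcal H$. Soundness then refers to the risk minimizer $f$ in $\mathcal H$. We retain the Bernstein condition
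$$P(g\ne f)\le4\big(\operatorname{err}(g)-\operatorname{err}(f)\big)\qquad(g\in\mathcal H),\tag{12}$$
where $\operatorname{err}(g)=\Pr(g(X)\ne Y)$. Massart noise with margin $1/4$ implies (12).

**Proposition 2 (Misspecification restores the factor $d$).** *Let $r,d$ be integers with $12\le2r\le d<2^r$. There is a class of VC dimension $d$ and star number $s=\Theta(2^r)$ with the following property. Every learner that is $\delta$-reliable on all distributions satisfying (12) has expected rejection mass at least $c\min(1,sd/m)$ on some noise-free, well-specified distribution.*

*Proof.* The domain consists of $\mathbb F_2^d$ and $M=2^r-1$ further points $a_j$, indexed by the nonzero $j\in\mathbb F_2^r$. For $v=(j,u)\in\mathbb F_2^r\times\mathbb F_2^{d-r}$, let
$$f_v(x)=(-1)^{\langle v,x\rangle}\quad(x\in\mathbb F_2^d),\qquad f_v(a_{j'})=-1\iff j'=j.$$
These $2^d$ functions shatter a basis, so their VC dimension is $d$. The points $a_j$ form a star, and the points of any star within $\mathbb F_2^d$ are linearly independent. Hence $M\le s\le M+d\le2M$.

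Put $b=\min\{1/(M+4),(d-r)/(64m)\}$. The distribution indexed by $v$ has three components:

* mass $4b$ spread uniformly over $\mathbb F_2^d$ and labeled by $f_v$;
* mass $b$ at each $a_j$, labeled $+1$;
* the remaining mass at the origin, labeled $+1$.

The error of $f_v$ is at most $b$. Every other hypothesis has error at least $2b$ and differs from $f_v$ on mass at most $4b$. Thus $f_v$ is the unique risk minimizer and (12) holds. When $j=0$, its error is zero.

Let $\bar Q_j$ be the sample law with $u$ chosen uniformly. The expected number of draws from the first component is at most $(d-r)/16$. Their last $d-r$ coordinates are therefore linearly independent except with probability at most
$$\tfrac18+2^{-(d-r)/2}\le\tfrac14.$$
When they are independent, their labels are independent fair signs for every $j$. The total variation distance between $\bar Q_0$ and $\bar Q_j$ is thus at most $1/4$.

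For $j\ne0$, answering $+1$ at $a_j$ has probability at most $\delta$ under $\bar Q_j$, and hence at most $\delta+1/4$ under $\bar Q_0$. Answering $-1$ has probability at most $\delta$ under $\bar Q_0$. Each $a_j$ is therefore rejected with probability at least $1/2$ under $\bar Q_0$. For some $v=(0,u)$, the expected rejection mass is at least $Mb/2\ge c\min(1,sd/m)$. ∎

## 6 Related work

Classification with a reject option goes back to Chow (1970). El-Yaniv and Wiener (2010) study error-free selective classification without noise, where the star number governs the distribution-free rate (Hanneke and Yang, 2015; Hanneke, 2016).

For noisy data, Wiener and El-Yaniv (2015) analyze the low-error selective strategy under a Bernstein condition. Gelbhart and El-Yaniv (2019) sharpen it and remove that condition. Their bound is the disagreement coefficient times $\tilde O(\operatorname{err}(f)+d/m)$. The worst-case disagreement coefficient is $s$. Standard localization of the low-error set (see Hanneke, 2014) then gives
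$$\tilde O\Big(s\big(d/(mh_0^2)\big)^{\kappa/(\kappa+2)}\Big)$$
on $\mathcal N(h_0,\kappa)$, the best earlier general bound we know. Up to logarithms, Theorem 2 improves it by the factor $s^{2/(\kappa+2)}d^{\kappa/(\kappa+2)}\ge d$. Proposition 2 shows that an analysis using only the Bernstein condition cannot give this improvement.

Bousquet and Zhivotovskiy (2021) use abstention to control excess risk, without requiring every answer to be correct. Reeve, Cannings and Samworth (2023) obtain simultaneous guarantees for subgroup selection under smoothness assumptions. Freund, Mansour and Schapire (2004) abstain according to the log-ratio of a weighted vote, as our decoder does for a fixed prior.

The closest technique is that of Brakensiek and Guruswami (2025). Their non-redundancy is the star number centered at zero. They use unions of independently drawn sets, following Gilmer (2022), to remove a factor $\log|\mathcal G|$ from the size of sparsifiers. We borrow the use of such unions, draw the sets from a posterior, and measure their correlation with the noise instead of their entropy.

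Lemma 1(a) also appears in that work. Lemma 1(b) is a form of the bounds of Frankl and Pach (1984) and Füredi and Tuza (1985). Part (c) combines the sampling argument of Dudley (1978) with offset complexities (Liang, Rakhlin and Sridharan, 2015). Zhivotovskiy and Hanneke (2018) connect such localized complexities to the star number. Identity (9) is the Bernoulli covariance identity used in the estimation of prediction error (Efron, 2004).

## 7 Discussion

The parameter that governs reliable prediction without noise also governs it under Massart and Tsybakov noise. For every class, the minimax rejection rate is within $O(\log^2s)$ of the lower bound supplied by its largest star. The additional factor $d$ in earlier bounds is unnecessary in these models, although it can be necessary under misspecification.

**Limitations.** At fixed confidence, the worst-case Massart rate lies between the orders $s\log s/(mh_0^2)$ and $s\log^2s/(mh_0^2)$. We do not determine the exact logarithmic factor. The decoder is obtained by a minimax argument, so the results do not provide an efficient algorithm.
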